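\documentclass[12pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\NON}{{\mathcal N}(X)}
\newcommand{\MM}{{\mathcal M}(X)}
\newcommand{\JJ}{{\mathcal J}(X)}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\kK}{{\mathcal K}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\tro}{\tilde{\rho}}
\newcommand{\hro}{\hat{\rho}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

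\begin{document}

\title{Small Trapping Balls Make Most Resolvents Super-regular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Building on work of Reich and Zaslavski, Wang proved that super-regularity is
generic in every complete space of nonexpansive mappings of a Hilbert space in
which contractions are dense and whose metric dominates the usual metric of
uniform convergence on bounded sets. He deduced that most maximally monotone
operators have a unique zero and a super-regular resolvent. We give a short
proof of these theorems. It rests on one triangle inequality: if a nonexpansive
mapping sends a ball into a smaller concentric ball, then every orbit approaches
the ball at a fixed speed until it enters. The method also shows that the
super-regular resolvents themselves form a $G_\delta$ set. An explicit formula
recovers the first category of the strongly monotone operators.
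\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H10; Secondary 47H09, 54E52.}

\section{Introduction}

Let $X$ be a real Hilbert space with inner product $\scal{\cdot}{\cdot}$, norm
$\|\cdot\|$ and identity mapping $\Id$. An operator $A\colon X\To X$ is
\emph{monotone} when $\scal{x-y}{u-v}\geq0$ for all $u\in Ax$ and $v\in Ay$. It
is \emph{maximally monotone} when, in addition, its graph lies in no larger
monotone graph, and \emph{strongly monotone} when $A-\varepsilon\Id$ is monotone
for some $\varepsilon>0$. Three spaces will concern us, those of
\emph{nonexpansive mappings}, \emph{firmly nonexpansive mappings} and
\emph{maximally monotone operators}:
\begin{align*}
\NON&:=\{T\colon X\to X:\ \|Tx-Ty\|\leq\|x-y\|\ \ \forall\,x,y\in X\},\\
\JJ&:=\{T\colon X\to X:\ \|Tx-Ty\|^2\leq\scal{x-y}{Tx-Ty}\ \ \forall\,x,y\in X\},\\
\MM&:=\{A\colon X\To X:\ A\text{ is maximally monotone}\}.
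\end{align*}
The main theorem of Wang \cite[Theorem 2.13]{wang} says that, in suitable
complete subspaces of $\NON$, most mappings are super-regular: their iterates
converge to a single point, uniformly on bounded sets.

\emph{The purpose of this note is to prove that theorem, under its original
hypotheses, from three observations. Call a ball a trap for $T$ if $T$ maps it
into a concentric ball of smaller radius. Then (i) a contraction has traps of
every radius; (ii) a trap survives small perturbations of the mapping; (iii) a
nonexpansive mapping with arbitrarily small traps is super-regular.}

Generic convergence of iterates, and the plan of proving it by surrounding the
contractions with suitable open sets, go back to De Blasi and Myjak
\cite{Blasi76} for bounded domains. For unbounded domains we know of two
approaches. The first is due to Reich and Zaslavski \cite{RZ00} and is followed
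in \cite{wang} and by Planiden and Wang \cite{PW}. It compares the orbits of a
contraction with those of a nearby mapping on a large ball. In
\cite[Proposition 2.12]{wang} one induction controls the first $n_0$ iterates
and a second controls the later ones; a limit of fixed points of approximating
contractions is then taken. The second approach, see Reich and Zaslavski
\cite{RZ16} and Bargetz, Reich and Thimm \cite{BRT}, shows that most mappings
are Rakotch contractions on bounded sets, shows separately that most mappings
have an invariant ball, and applies Rakotch's fixed point theorem
\cite{rakotch}. It also yields porosity results, which we do not pursue.

The proof below compares no orbits of different mappings and needs no theory of
generalized contractions. Each of its open sets is defined by one application of
$T$ to one small ball. The closest earlier argument known to us is
\cite[Remark 3.4]{BRT}, where estimate \eqref{e:drift} below appears with
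$\delta=0$, to show that an invariant ball stays invariant when its radius is
increased. What we add is to keep a positive margin $\delta$ and to use small
balls. That one estimate then gives existence, uniqueness and uniform
convergence together. The word ``trap'' and observation (ii) are borrowed from
the trapping regions of dynamical systems.

Besides the Banach Contraction Principle, the main results use only the
following two classical facts. The \emph{resolvent} and the \emph{reflected
resolvent} of $A\in\MM$ are
$$J_A:=(A+\Id)^{-1},\qquad R_A:=2J_A-\Id.$$

\begin{fact}[Minty]\label{f:minty} {\rm(See \cite{Minty,BC}.)}
The mappings $\MM\to\JJ\colon A\mapsto J_A$ and
$\JJ\to\NON\colon T\mapsto 2T-\Id$ are bijections. Moreover,
$\Fix R_A=\Fix J_A=A^{-1}(0)$ for every $A\in\MM$.
\end{fact}

\begin{fact}[Baire]\label{f:baire} {\rm(See \cite{royden}.)}
In a complete metric space, the intersection of countably many dense open sets
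is dense.
\end{fact}

A set containing such an intersection is \emph{residual}, and its complement is
of \emph{first category}. A property holds for \emph{most} elements if it holds
on a residual set.

Section~\ref{s:main} proves the main theorem and its consequences for monotone
operators. Section~\ref{s:small} treats the first category results of
\cite{wang}.

\medskip\noindent{\bf Notation.} We put $\NN:=\{1,2,\ldots\}$,
$\bB_r(z):=\{x\in X:\|x-z\|\leq r\}$ and $\Fix T:=\{x\in X:Tx=x\}$. A
\emph{contraction} with modulus $l\in[0,1)$ is an $l$-Lipschitz self-mapping of
$X$.

\section{Main results}\label{s:main}

We first recall the metrics of \cite{wang}. For $S,T\in\NON$ let
$$\rho(S,T):=\sum_{n=1}^\infty\frac1{2^n}\,\frac{\|S-T\|_n}{1+\|S-T\|_n},
\qquad \|S-T\|_n:=\sup_{\|x\|\leq n}\|Sx-Tx\|.$$
The suprema are finite because $\|Tx\|\leq\|T0\|+\|x\|$. As the $n$th term of
the series is at most $2^{-n}$, the sum tends to $0$ exactly when each term
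does. Thus
\begin{equation}\label{e:topology}
\rho(T_j,T)\to0\quad\Longleftrightarrow\quad
T_j\to T\text{ uniformly on bounded sets.}
\end{equation}
On $\MM$ and $\JJ$ the metrics are, respectively,
$$\tro(A,B):=\rho(R_A,R_B),\qquad \hro(S,T):=\rho(2S-\Id,2T-\Id).$$
By Fact~\ref{f:minty}, the three spaces are isometric. Since $t\mapsto t/(1+t)$
is increasing, $\hro\geq\rho$ on $\JJ$.

The following standard lemma is needed only to apply the main theorem to these
three spaces.

\begin{lemma}[completeness and denseness]\label{l:setup}
The spaces $(\NON,\rho)$, $(\JJ,\hro)$ and $(\MM,\tro)$ are complete.
Contractions are dense in the first two.
\end{lemma}

\begin{proof}
A $\rho$-Cauchy sequence is uniformly Cauchy on every ball. It therefore
converges uniformly on bounded sets, and its limit is nonexpansive. By
\eqref{e:topology}, $\NON$ is complete, and so are its isometric copies. Again
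by \eqref{e:topology}, each $T\in\NON$ is the limit of the contractions
$(1-1/j)T$. The isometry $T\mapsto(T+\Id)/2$ of $\NON$ onto $\JJ$ takes
contractions to contractions, so these are dense in $\JJ$ as well.
\end{proof}

\begin{definition}[Reich--Zaslavski \cite{RZ00}]
We say that $T\colon X\to X$ is \emph{super-regular} if there is a point
$x_T\in X$, necessarily unique, such that $T^nx\to x_T$ uniformly for
$x\in\bB_s(0)$, for every $s>0$.
\end{definition}

\begin{definition}
A ball $\bB_r(z)$ with $r>0$ is a \emph{trap} for $T\in\NON$ if its
\emph{margin}
$$\delta:=r-\sup_{y\in\bB_r(z)}\|Ty-z\|$$
is positive.
\end{definition}

The centre of a trap is not required to be a fixed point. The next two proofs
make up the whole argument.

\begin{proposition}\label{p:key}
If $T\in\NON$ has traps of arbitrarily small radius, then $T$ is super-regular
and $\Fix T=\{x_T\}$.
\end{proposition}

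\begin{proof}
Let $\bB_r(z)$ be a trap with margin $\delta$. Given $x\notin\bB_r(z)$, let $y$
be the point of the segment $[z,x]$ with $\|y-z\|=r$. Then
\begin{equation}\label{e:drift}
\begin{aligned}
\|Tx-z\|&\leq\|x-y\|+\|Ty-z\|\\
&\leq(\|x-z\|-r)+(r-\delta)=\|x-z\|-\delta.
\end{aligned}
\end{equation}
So each step taken from outside the trap reduces the distance to $z$ by at least
$\delta$, and an orbit which has entered the trap stays there. Hence
\begin{equation}\label{e:absorb}
T^nx\in\bB_r(z)\quad\text{whenever }\|x\|\leq s
\text{ and }n\geq(s+\|z\|)/\delta.
\end{equation}
Since $r$ can be arbitrarily small, $(T^n0)$ is a Cauchy sequence. Its limit
$x_T$ lies in every trap, so \eqref{e:absorb} gives $\|T^nx-x_T\|\leq2r$ for the
same $x$ and $n$. Thus $T$ is super-regular. Finally, $Tx_T=x_T$ by continuity,
and every fixed point $x$ satisfies $x=T^nx\to x_T$.
\end{proof}

\begin{theorem}[generic super-regularity; Wang {\cite[Theorem 2.13]{wang}}]
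\label{t:main}
Let $\FF\subset\NON$ carry a complete metric $d\geq\rho$, and suppose that the
contractions belonging to $\FF$ are dense in $(\FF,d)$. Then for every
$k\in\NN$ the set
$$O_k:=\{T\in\FF:\ T\text{ has a trap of radius }1/k\}$$
is open and dense in $(\FF,d)$. Every $T$ in the dense $G_\delta$ set
$G:=\bigcap_{k=1}^\infty O_k$ is super-regular and has exactly one fixed point.
\end{theorem}

\begin{proof}
Replacing $T$ by $S$ changes the margin of a given ball by at most the supremum
of $\|Sy-Ty\|$ over that ball. This supremum tends to $0$ with $d(S,T)$, by
$d\geq\rho$ and \eqref{e:topology}. Hence $O_k$ is open.

A contraction with modulus $l$ and fixed point $z$ maps $\bB_{1/k}(z)$ into
$\bB_{l/k}(z)$. Hence $O_k$ contains all contractions in $\FF$ and is dense.

Now apply Fact~\ref{f:baire} and Proposition~\ref{p:key}.
\end{proof}

For $\FF=\NON$ and $d=\rho$, which Lemma~\ref{l:setup} permits, this is the
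theorem of Reich and Zaslavski \cite{RZ00} in the form stated in
\cite[Theorem 2.14]{wang}. Traps are preserved by averaging with the identity,
so one set $G$ serves for $R_A$, for $J_A$ and for all other relaxations. The
next result contains \cite[Theorems 2.15 and 2.16, Corollary 2.17]{wang}.

\begin{theorem}[unique zero and super-regular resolvents]\label{t:mono}
There is a countable intersection $G$ of dense open subsets of $(\MM,\tro)$ such
that, for every $A\in G$, the set $A^{-1}(0)$ is a singleton and all the
mappings
$$(1-\lambda)\Id+\lambda R_A,\qquad 0<\lambda\leq1,$$
are super-regular. In particular, $R_A$ and $J_A$ are super-regular for
$A\in G$, and the super-regular mappings are residual in $(\JJ,\hro)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:main} to $(\NON,\rho)$, pull the sets $O_k$ back by the
isometry $A\mapsto R_A$, and let $G$ be their intersection. Fix $A\in G$. Then
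$A^{-1}(0)=\Fix R_A$ is a singleton. If $\bB_r(z)$ is a trap for $R_A$ with
margin $\delta$, then for $y\in\bB_r(z)$,
$$\|(1-\lambda)y+\lambda R_Ay-z\|\leq(1-\lambda)r+\lambda(r-\delta)
=r-\lambda\delta.$$
Every trap for $R_A$ is thus a trap for $(1-\lambda)\Id+\lambda R_A$, and
Proposition~\ref{p:key} applies. The values $\lambda=1$ and $\lambda=1/2$ give
$R_A$ and $J_A$. The last assertion follows because $A\mapsto J_A$ is an
isometry of $\MM$ onto $\JJ$.
\end{proof}

\begin{remark}
The proofs of Proposition~\ref{p:key} and Theorem~\ref{t:main} never use the
inner product. They need only completeness and a segment joining $z$ to $x$.
With $0$ replaced by a base point, they remain valid on any nonempty closed
convex subset of a Banach space, and on any complete geodesic metric space.
\end{remark}

For resolvents, nothing is lost by asking for traps.

\begin{proposition}[characterization of super-regular resolvents]
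\label{p:converse}
A mapping $T\in\JJ$ is super-regular if and only if it has a trap of radius
$1/k$ for every $k\in\NN$. Consequently, the set of all super-regular mappings
in $(\JJ,\hro)$ is a dense $G_\delta$ set.
\end{proposition}

\begin{proof}
Sufficiency is Proposition~\ref{p:key}. Conversely, let $T$ be super-regular and
$r>0$. The point $z:=x_T$ is fixed by continuity. Choose $n\in\NN$ with
$T^n(\bB_r(z))\subset\bB_{r/2}(z)$. For $x\in\bB_r(z)$ put $t:=\|Tx-z\|\leq r$.
Firm nonexpansiveness gives
$$\|x-Tx\|^2=\|x-z\|^2-2\scal{x-z}{Tx-z}+t^2\leq r^2-t^2.$$
No step of the orbit of $x$ is longer than the first, so
$$t\leq\|T^nx-z\|+\|Tx-T^nx\|\leq r/2+(n-1)\sqrt{r^2-t^2}.$$
This inequality fails for all $t$ close enough to $r$, and $n$ does not depend
on $x$. Therefore $\bB_r(z)$ is a trap. The super-regular mappings in $\JJ$ thus
form exactly the set $G$ of Theorem~\ref{t:main} for $(\FF,d)=(\JJ,\hro)$.
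\end{proof}

\begin{example}
\emph{Proposition~\ref{p:converse} needs firm nonexpansiveness.} On $\RR^2$ the
nonexpansive mapping $T(\xi,\eta):=(\eta,0)$ is super-regular, since $T^2=0$. It
has no trap, because the image of a ball of radius $r$ has diameter $2r$.
\end{example}

\section{Contractive resolvents and strong monotonicity}\label{s:small}

In this section $X\neq\{0\}$. Wang \cite[Section 3]{wang} showed that the
contractions, the strongly monotone operators and two related classes are of
first category. Following \cite{Blasi76}, he altered a contraction near its
fixed point by means of the Kirszbraun--Valentine theorem. We alter the mapping
far from the origin instead, where a formula suffices. That $\rho$ hardly sees
such changes is also the idea behind the first category results for Rakotch
contractions of Strobin \cite{strobin} and of Bargetz, Reich and Thimm
\cite{BRT}.

\begin{definition}[Wang \cite{wang}]
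We call $T\in\NON$ \emph{weakly contractive} if, for some $l\in(0,2)$ and all
$x,y\in X$,
\begin{equation}\label{e:weak}
\|Tx-Ty\|^2\leq\|x-y\|^2-l\big(\|x-y\|^2+\scal{x-y}{Tx-Ty}\big).
\end{equation}
\end{definition}

\begin{theorem}[first category of contractive resolvents]\label{t:small}
The set
$$\kK:=\{T\in\NON:\ (T+\Id)/2\text{ is a contraction}\}$$
is of first category in $(\NON,\rho)$.
\end{theorem}

\begin{proof}
The set $\kK$ is the union of the closed sets
$$\kK_n:=\{T\in\NON:\ (T+\Id)/2\text{ is $(1-1/n)$-Lipschitz}\},\qquad n\in\NN.$$
It is therefore enough to show that the complement of $\kK$ is dense.

Fix $T\in\NON$, $M\in\NN$ and a unit vector $e$. The metric projection $P$ onto
$\bB_M(0)$ is firmly nonexpansive, as is every projection onto a nonempty closed
convex set \cite{BC}. So $2P-\Id$ is nonexpansive. Define
$$Sx:=\begin{cases}
T(2Px-x)&\text{if }\|x\|\leq2M,\\
T0+(\|x\|-2M)e&\text{if }\|x\|\geq2M.
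\end{cases}$$
Each formula is nonexpansive, and the two agree when $\|x\|=2M$, since then
$Px=x/2$. If $\|x\|<2M<\|y\|$, pick $w\in[x,y]$ with $\|w\|=2M$ to get
$$\|Sx-Sy\|\leq\|x-w\|+\|w-y\|=\|x-y\|.$$
Hence $S\in\NON$. As $S=T$ on $\bB_M(0)$, we have $\rho(S,T)\leq2^{-M}$. As
$S(3Me)-S(2Me)=Me$, the mapping $(S+\Id)/2$ preserves the distance between $2Me$
and $3Me$, so $S\notin\kK$. Let $M\to\infty$.
\end{proof}

\begin{corollary}[Wang {\cite[Theorem 3.8, Corollaries 3.9--3.11]{wang}}]
The following sets are of first category:
\begin{enumerate}
\item[\rm(i)] the contractions and the weakly contractive mappings, in
$(\NON,\rho)$;
\item[\rm(ii)] the strongly monotone operators, in $(\MM,\tro)$;
\item[\rm(iii)] the mappings $J$ with $(1+\varepsilon)J\in\JJ$ for some
$\varepsilon>0$, in $(\JJ,\hro)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $J:=(T+\Id)/2$ for a mapping $T$ in (i), and $J:=J_A$ for an operator $A$ in
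(ii). By Theorem~\ref{t:small} and the isometries, it suffices to check in each
case that $J$ is a contraction. This is clear if $T$ is one. Otherwise write
$u:=x-y$ and $v:=Jx-Jy$. Substituting $Tx-Ty=2v-u$ in \eqref{e:weak} gives
$\|v\|^2\leq(1-l/2)\scal{u}{v}$. In (ii), the inclusions $x-Jx\in A(Jx)$ and
$y-Jy\in A(Jy)$ give $\scal{v}{u-v}\geq\varepsilon\|v\|^2$, that is,
$\|v\|^2\leq(1+\varepsilon)^{-1}\scal{u}{v}$. In (iii) this last inequality is
the hypothesis. The Cauchy--Schwarz inequality finishes each case.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BRT} C. Bargetz, S. Reich and D. Thimm, Generic properties of
nonexpansive mappings on unbounded domains, \emph{J. Math. Anal. Appl.} 526
(2023), 127179. Numbering as in arXiv:2204.10279.

\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

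\bibitem{Blasi76} F.S. De Blasi and J. Myjak, Sur la convergence des
approximations successives pour les contractions non lin\'eaires dans un espace
de Banach, \emph{C. R. Acad. Sci. Paris} 283 (1976), 185--187.

\bibitem{Minty} G.J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{PW} C. Planiden and X. Wang, Most convex functions have unique
minimizers, arXiv:1410.1078 (2014).

\bibitem{rakotch} E. Rakotch, A note on contractive mappings, \emph{Proc. Amer.
Math. Soc.} 13 (1962), 459--465.

\bibitem{RZ00} S. Reich and A.J. Zaslavski, Convergence of Krasnoselskii--Mann
iterations of nonexpansive operators, \emph{Math. Comput. Modelling} 32 (2000),
1423--1431.

\bibitem{RZ16} S. Reich and A.J. Zaslavski, Two porosity theorems for
nonexpansive mappings in hyperbolic spaces, \emph{J. Math. Anal. Appl.} 433
(2016), 1220--1229.

\bibitem{royden} H.L. Royden, \emph{Real Analysis}, 3rd edition, Prentice Hall,
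1988.

\bibitem{strobin} F. Strobin, Some porous and meagre sets of continuous
mappings, \emph{J. Nonlinear Convex Anal.} 13 (2012), 351--361.

\bibitem{wang} X. Wang, Most maximally monotone operators have a unique zero and
a super-regular resolvent, \emph{Nonlinear Anal.} 87 (2013), 69--82. Numbering
as in arXiv:1301.6443 (January 2013).

\end{thebibliography}
\end{document}
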